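\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[tiny]{titlesec}

\newtheorem{theorem}{\scshape Theorem}
\newtheorem{proposition}{\scshape Proposition}
\newtheorem{lemma}{\scshape Lemma}
\newtheorem{definition}{\scshape Definition}
\newtheorem{exa}{\scshape Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}

\title{\large\bf A Constant Integrality Gap for Least Cost Influence Maximization on Networks of Bounded Rank or Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Least cost influence maximization asks for the cheapest incentives that make a deterministic threshold cascade reach a prescribed level of adoption. We introduce an explicit class of valid inequalities that combines the knapsack constraints of all nodes with the adoption constraint. Its strength is governed by a parameter $\kappa$ of the influence weights, which we call the sensitivity of the network. For arbitrary thresholds, unit costs and adoption targets, the integrality gap is $O(\min\{\kappa^3,\kappa\log N\})$, where $N$ is essentially the number of variables. A randomized algorithm attains this ratio in expectation and runs in expected polynomial time. In particular, the problem has a constant-factor approximation whenever the influence matrix agrees entrywise, up to a constant factor, with a matrix of bounded rank. It has a polylogarithmic approximation, with high probability, on every network with bounded integer weights that contains a random graph of constant density. The same bounds hold for weighted target set selection. Conversely, on a class of networks closed under deleting the outgoing arcs of a node, and with weighted adoption allowed, the gap is bounded only if $\kappa$ is bounded.
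\end{abstract}

\section{Introduction}
Whether a person takes up a product or a practice often depends on who else has already done so. In the threshold model of Granovetter \cite{granovetter}, an individual adopts as soon as the pressure from earlier adopters is large enough. Kempe et al.\ \cite{kempe} turned such models into optimization problems and showed that the spread is submodular when thresholds are independent and uniformly random. With known thresholds, submodularity is lost. Chen \cite{nchen} proved that \emph{target set selection (TSS)}, the problem of finding the fewest seeds that activate a network, has no $2^{\log^{1-\epsilon}n}$-approximation unless NP has quasi-polynomial time algorithms. Cordasco et al.\ \cite{cordasco} extended this result to partial incentives.

This paper concerns \emph{least cost influence maximization (LCIM)}, where incentives may be partial, influence weights may be unequal, and only part of the network has to adopt. Exact methods for LCIM depend on linear programming bounds. G\"unne\c{c} et al.\ \cite{gunnec} give an integral formulation for trees with equal influence and full adoption. Fischetti et al.\ \cite{fischetti} develop a covering formulation with generalized propagation inequalities. Chen, Pasiliao and Boginski \cite{cpb} derive facets from the knapsack constraint of a single node and link these constraints along cycles. They report that the basic relaxation usually has value zero, that instances become harder as the degree grows, and that the cardinality constraint is an obstacle. They ask for explicit inequalities that tie this constraint to the rest of the model. We give such inequalities and prove how strong they are.

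Most known guarantees require unit influence weights. In that setting, optimal partial incentives can be found on trees and complete graphs \cite{cordasco} and on graphs of bounded treewidth \cite{ehard}, and Feige and Kogan \cite{feige} obtain cost $\widetilde O(\OPT^2)$ under majority thresholds. Cianfanelli et al.\ \cite{cianfanelli} treat large random networks with a given joint distribution of degrees and thresholds. Como et al.\ \cite{como} solve several special topologies and leave approximation algorithms as a direction for research. Chen et al.\ \cite{amphibious} exploit constant rank in a different problem, a two-stage maximization problem with random cascades. For unequal weights, the closest results come from scheduling. Suppose that each node exerts the same influence on all other nodes and that full adoption is required. Reading the activation order backwards then turns LCIM into single-machine weighted tardiness. Bansal and Pruhs \cite{bansal} and Cheung et al.\ \cite{cheung} give constant-factor approximations for this rank-one case, using the knapsack cover inequalities of Carr et al.\ \cite{carr}. To our knowledge, no such result was available for general matrices of rank two.

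\subsection{Notation and problem definition}\label{sec:def}
We write $[a,a']$ for the integers from $a$ to $a'$, and $y(S)=\sum_{j\in S}y_j$ for a vector $y$. A network has node set $V=[1,n]$ and nonnegative integer weights $d_{ji}$, the influence of $j$ on $i$, with $d_{ii}=0$. Put $d_i(S)=\sum_{j\in S}d_{ji}$. Node $i$ has a threshold $h_i$ and a unit cost $c_i$, both positive integers, and a nonnegative integer adoption weight $g_i$. The adoption target is an integer $b\in[1,g(V)]$.

Given incentives $x\in\mathbb R_+^n$, the cascade starts from $A=\varnothing$ and repeatedly adds a node $i$ with $x_i+d_i(A)\ge h_i$. The vector $x$ is feasible if the final set satisfies $g(A)\ge b$. LCIM minimizes $\sum_i c_ix_i$ over feasible vectors. The model of \cite{cpb} has $c=g=\mathbf 1$. In weighted TSS, one pays $c_i$ to activate node $i$ outright. We treat the adoption constraint as an extra node $0$ that receives influence but exerts none, and set
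\[
V_0=V\cup\{0\},\qquad d_{j0}=g_j .
\]

Both problems reduce to the following \emph{level problem}. Node $i\in V$ has integer incentive levels $0=u_{i0}<\dots<u_{iL_i}$ with $u_{iL_i}\ge h_i$. The levels have integer prices $0=f_{i0}<\dots<f_{iL_i}$ with $f_{il}\ge 2f_{i,l-1}$. We choose one level $\lambda_i$ per node so that $(u_{i\lambda_i})_{i\in V}$ is feasible and $\sum_i f_{i\lambda_i}$ is minimum. Let
\[
N=1+\sum_{i\in V}L_i .
\]

Weighted TSS is the case $L_i=1$. For LCIM, let $L_i$ be the number of binary digits of $h_i$, and put $u_{il}=2^l-1$ and $f_{il}=c_i2^{l-1}$ for $l\ge1$. Since the data are integral, we may assume that $x_i\in[0,h_i]$ is an integer. Taking $\lambda_i$ to be the number of binary digits of $x_i$, with $\lambda_i=0$ if $x_i=0$, gives a feasible level vector of no greater cost. Conversely, a feasible level vector gives an LCIM solution that costs at most twice its price. Hence a relaxation of the level problem is a relaxation of LCIM, and guarantees transfer with a loss of a factor of two. Throughout, $\OPT$ is the optimum of the problem under discussion.

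\subsection{Main contributions}
We propose the \emph{stall inequalities} and analyze them through two parameters of the influence weights, the sensitivity $\kappa$ and the irredundance $\nu\le2\kappa$ (Definition \ref{def:par}). Our main result, Theorem \ref{thm:main}, bounds their integrality gap by
\[
O\bigl(\kappa\cdot\min\{\nu^2,\log N\}\bigr)
\]
for all thresholds, costs and adoption targets. It also gives a randomized approximation algorithm with this ratio. There are three consequences.
\begin{itemize}
\item[(i)] If the off-diagonal weights are within a factor $\omega$ of the entries of a matrix of rank $r$, the ratio is $O(\min\{(\omega r)^3,\omega r\log N\})$. It is therefore constant for fixed $r$ and $\omega$. The solution meets the original thresholds and the original target exactly.
\item[(ii)] If the weights are at most $\omega$ and the network contains a random graph of density $q$, then with high probability the ratio is $O(q^{-1}(\omega+\log n)\log N)$. The remaining arcs and all the data may be chosen after the random graph is revealed.
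\item[(iii)] On a class of networks closed under deleting the outgoing arcs of a node, the gap over all data $(h,c,g,b)$ is bounded if and only if $\kappa$ is bounded. The necessity follows from a lower bound that is linear in $\kappa$.
\end{itemize}
Some dependence on the network is unavoidable. Since $\kappa\le n+1$, a ratio polylogarithmic in $\kappa$ and $N$ would contradict the hardness results above. On sparse networks such as long paths, $\kappa$ is of order $n$ and our bound is uninformative.

\subsection{Outline}
Section \ref{sec:ineq} presents the inequalities and a procedure that either separates a fractional point or reduces LCIM to a sequence of knapsack constraints. Section \ref{sec:round} rounds this sequence. Section \ref{sec:gap} proves the upper and lower bounds on the integrality gap. Section \ref{sec:classes} treats low-rank and randomly perturbed networks, and Section \ref{sec:conc} lists open questions.

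\section{Valid inequalities based on stalled cascades}\label{sec:ineq}
For $i\in V$ and $l\in[1,L_i]$, let the binary variable $w_{il}$ indicate that $\lambda_i\ge l$. The price of a solution is then
\[
\cost(w)=\sum_{i\in V}\sum_{l=1}^{L_i}(f_{il}-f_{i,l-1})\,w_{il}.
\]

\subsection{Stall inequalities}
A \emph{state} is a vector $\ell$ with $\ell_i\in[0,L_i]$ for $i\in V$. It determines the set $A=\{i\in V:\ell_i=0\}$ and the \emph{residuals}
\[
\rho_0=b-g(A),\qquad \rho_i=h_i-u_{i,\ell_i-1}-d_i(A)\quad(i\in V\setminus A).
\]
Thus $\rho_i$ is the influence that $i$ still lacks if all of $A$ is active and $i$ receives level $\ell_i-1$. The state is \emph{stalled} if $\rho_i>0$ for all $i\in V_0\setminus A$.

\begin{proposition}\label{prop:valid}
For every stalled state $\ell$, the stall inequality
\begin{equation}\label{eq:stall}
\sum_{j\in V\setminus A}\sigma_j\,w_{j\ell_j}\ge1,\qquad\text{where}\quad
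\sigma_j=\min\Bigl\{1,\ \max_{i\in V_0\setminus A}\frac{d_{ji}}{\rho_i}\Bigr\},
\end{equation}
is valid for the level problem.
\end{proposition}

\begin{proof}
Suppose that a level vector $\lambda$ violates \eqref{eq:stall}, and let $S=\{j\in V\setminus A:\lambda_j\ge\ell_j\}$. Then $\sigma(S)<1$, so no coefficient on $S$ is truncated, and $d_i(S)<\rho_i$ for all $i\in V_0\setminus A$. Every node $i\in V\setminus(A\cup S)$ therefore satisfies
\[
u_{i\lambda_i}+d_i(A\cup S)<u_{i,\ell_i-1}+d_i(A)+\rho_i=h_i .
\]
Hence the cascade never leaves $A\cup S$. Taking $i=0$ gives $g(A\cup S)<b$, so $\lambda$ is infeasible.
\end{proof}

The \emph{stall relaxation} is
\[
\LP=\min\{\cost(w):\ \mathbf 0\le w\le\mathbf 1,\ w\text{ satisfies \eqref{eq:stall} for every stalled state}\}.
\]
With one level per node and no influence, \eqref{eq:stall} is a knapsack cover inequality \cite{carr} for the adoption constraint. The minimal influencing subset inequalities of \cite{cpb} use a similar truncation at a single node. The requirement that some node outside $A$ move first also underlies the propagation inequalities of \cite{fischetti} and the $(U,C)$ inequalities of \cite{cpb}. The new feature is the maximum in $\sigma_j$. It credits a purchase only with the largest fraction of any residual that the purchase supplies.

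\begin{exa}\normalfont
Take the complete graph on $31$ nodes with unit weights, $h_i=15$, $c=g=\mathbf 1$ and $b=31$. Then $\OPT=15+14+\dots+1=120$. In the arc formulation of \cite{cpb}, set the activation variables to $1$, the arc variables to $1/2$ and the incentives to $0$. This point satisfies all cycle elimination constraints. It also lies in the convex hull of every single-node set, as one sees by averaging over the $15$-subsets of the $30$ neighbors. So those constraints give the bound $0$.

The states $\ell=l\cdot\mathbf 1$ for $l=1,2,3,4$ give the stall inequalities $\sum_jw_{jl}\ge15,14,12,8$, respectively. These four inequalities yield the bound $15+14+2\cdot12+4\cdot8=85$.
\end{exa}

\subsection{Sensitivity and irredundance of a network}
Inequality \eqref{eq:stall} is weak when different purchases serve different nodes. The following parameters measure how far this can happen.

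\begin{definition}\label{def:par}
For $j\in S\subseteq V$, the \emph{share} of $j$ in $S$ is $s(j,S)=\max_{i\in V}d_{ji}/d_i(S)$, where $0/0=0$. The set $S$ is \emph{irredundant} if all its members have share greater than $1/2$. The \emph{sensitivity} and the \emph{irredundance} of the network are
\[
\kappa=1+\max_{S\subseteq V}\sum_{j\in S}s(j,S),\qquad
\nu=1+\max\{|S|:S\text{ is irredundant}\}.
\]
\end{definition}

The sum of shares is a total sensitivity in the sense of Langberg and Schulman \cite{langberg}. With unit weights, a set is irredundant when each member has a private neighbor, a notion from domination theory \cite{fellows}.

Shares do not decrease when other members of $S$ are removed. The added $1$ accounts for node $0$. Indeed, if shares are computed with $i$ ranging over $V_0$, then for every $g$ and every $S\subseteq V$,
\begin{equation}\label{eq:shares}
\text{the shares sum to at most $\kappa$, and at most $\nu$ of them exceed $1/2$.}
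\end{equation}
The next lemma extends \eqref{eq:shares} to fractional sets by a standard random sampling argument; compare \cite{gaertner}.

\begin{lemma}\label{lem:sample}
Let $R\subseteq V$, $y\in\mathbb R^R$ with $\mathbf 0\le y\le\mathbf 1$, and $M\ge1$. For each $j$ in a set $Q\subseteq R$, let $i(j)\in V_0$ and $\theta_j>0$ satisfy
\[
\sum_{k\in R}y_k\min\{1,d_{k,i(j)}/\theta_j\}\le M .
\]
\begin{itemize}
\item[(i)] We have $\sum_{j\in Q}y_j\min\{1,d_{j,i(j)}/\theta_j\}\le8M\kappa$.
\item[(ii)] If $\theta_j=d_{j,i(j)}$ for all $j\in Q$, then $y(Q)\le4M\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Put each $k\in R$ into $S$ independently with probability $y_k/(2M)$. Fix $j\in Q$ and write $i=i(j)$. By Markov's inequality, $\sum_{k\in S\setminus\{j\}}\min\{1,d_{ki}/\theta_j\}<1$ with probability at least $1/2$. This event implies $d_i(S\setminus\{j\})<\theta_j$, and it is independent of whether $j\in S$.

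So with probability at least $y_j/(4M)$, node $j$ lies in $S$ and its share over $V_0$ is at least $d_{ji}/(d_{ji}+\theta_j)\ge\frac12\min\{1,d_{ji}/\theta_j\}$. In case (ii), this share is strictly greater than $1/2$. Taking expectations in \eqref{eq:shares} proves both claims.
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\nu\le2\kappa$ and $\kappa\le1+4\nu(1+\ln n)$.
\end{lemma}

\begin{proof}
An irredundant set of maximum size gives $\kappa-1\ge(\nu-1)/2$. For the second claim, let $s>0$ be the $m$th largest share in a set $S$. Apply Lemma \ref{lem:sample}(ii) with $R=S$, $y=\mathbf 1$ and $M=1/s$, where $Q$ consists of $m$ nodes with the largest shares. This gives $s\le4\nu/m$. Now sum over $m$.
\end{proof}

\subsection{Separation of stall inequalities}
As in \cite{carr}, we do not need exact separation. It suffices to find a violated inequality whenever a point cannot be rounded. The following procedure simulates a cascade driven by the scaled point $\alpha w$.

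\medskip\noindent\textbf{Algorithm 1.} The input is a point $w$ with $\mathbf 0\le w\le\mathbf 1$ and parameters $\alpha,\beta\ge1$. Start from the state $\ell=(L_i)_{i\in V}$ and repeatedly perform the first applicable step below. To \emph{lower} a node $i\in V$ means to decrease $\ell_i$ by one. Lowering node $0$ ends the run, which is then called \emph{complete}.
\begin{enumerate}
\item If $\alpha w_{j\ell_j}\ge1$ for some $j\in V\setminus A$, \emph{buy} the pair $(j,\ell_j)$ and set $\ell_j=0$.
\item If $\rho_i\le0$ for some $i\in V_0\setminus A$, lower $i$.
\item If some $i\in V_0\setminus A$ satisfies
\begin{equation}\label{eq:record}
\sum_{j\in V\setminus A}\alpha w_{j\ell_j}\min\{1,d_{ji}/\rho_i\}\ge\beta,
\end{equation}
\emph{record} the triple $(i,\rho_i,\ell)$ and lower $i$.
\item Otherwise, halt at $\ell$.
\end{enumerate}
There are at most $N$ steps. A set $F$ of pairs $(j,l)$ \emph{covers} the record $(i,\rho_i,\ell)$ if
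\begin{equation}\label{eq:cover}
d_i\bigl(\{j\in V:\ell_j\ge1,\ (j,\ell_j)\in F\}\bigr)\ge\rho_i .
\end{equation}

\begin{proposition}\label{prop:sep}
\begin{itemize}
\item[(i)] If $\alpha>8\beta\kappa$ and Algorithm 1 halts at $\ell$ in Step 4, then $\ell$ is stalled and $w$ violates its stall inequality.
\item[(ii)] Suppose that the run is complete, and that $F$ contains all bought pairs and covers all records. Let $\lambda_j$ be the highest level of $j$ in $F$, or $0$ if there is none. Then $\lambda$ is feasible.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The state is stalled because Step 2 does not apply. Put $y_j=\alpha w_{j\ell_j}$ for $j\in V\setminus A$. Then $y_j<1$ by Step 1, and \eqref{eq:record} fails for every $i\in V_0\setminus A$ by Step 3. Apply Lemma \ref{lem:sample}(i) with $Q=R=V\setminus A$ and $M=\beta$, where $i(j)$ attains the maximum in $\sigma_j$ and $\theta_j=\rho_{i(j)}$. We obtain $\sum_j\sigma_jy_j\le8\beta\kappa<\alpha$, as required.

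(ii) Let $A^*$ be the final active set under $\lambda$. We show that throughout the run,
\begin{equation}\label{eq:inv}
\lambda_j\ge\ell_j\quad\Longrightarrow\quad j\in A^*\qquad(j\in V).
\end{equation}
This holds initially because $u_{jL_j}\ge h_j$. In Step 1 we have $\lambda_j\ge\ell_j$, so $j\in A^*$, and \eqref{eq:inv} remains true when $\ell_j$ is set to $0$.

Now consider Step 2 or Step 3. By \eqref{eq:inv}, the set $A^*$ contains $A$ and every $j\notin A$ with $(j,\ell_j)\in F$. Hence $d_i(A^*)\ge d_i(A)+\rho_i$. This follows from $\rho_i\le0$ in Step 2 and from \eqref{eq:cover} in Step 3. For $i\in V$, it says that $u_{i,\ell_i-1}+d_i(A^*)\ge h_i$, so \eqref{eq:inv} remains true after $i$ is lowered. For $i=0$, it says that $g(A^*)\ge b$.
\end{proof}

\section{Rounding the recorded knapsack constraints}\label{sec:round}
Fix a complete run. Number its records by \emph{times} $t\in[1,T]$, where $T\le N$, and let $i_t$ and $\rho^t$ be the node and the residual of record $t$. An \emph{item} is a pair $e=(j,l)$ with $l\ge1$ such that $\ell_j=l$ in some record. Let $E$ be the set of items, and write $d_{ei}=d_{ji}$ and $p_e=f_{jl}$.

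Since $\ell_j$ never increases, the times at which $\ell_j=l$ form an interval $I_e$. We call $e$ \emph{alive} at these times. Items alive at a common time belong to distinct nodes, so \eqref{eq:shares} and Lemma \ref{lem:sample} apply to them.

A \emph{weighting} is a vector $y\in\mathbb R^E$ with $\mathbf 0\le y\le\mathbf 1$. Its \emph{mass} at time $t$ is
\[
\mu_t(y)=\sum_{e:\,t\in I_e}y_e\min\{1,d_{ei_t}/\rho^t\}.
\]
By Steps 1 and 3, $y^0_e=\alpha w_e<1$ defines a weighting with mass at least $\beta$ at all times.

\medskip\noindent\textbf{Algorithm 2.} While some time is not covered by the items selected so far, perform the following \emph{round}. By linear programming, find a weighting $y$ that minimizes $p\cdot y$ subject to $\mu_t(y)\ge\beta$ for all uncovered $t$. Then select each item $e$ independently with probability $\min\{1,3y_e\}$.

\medskip
For $\beta$ of order $\log N$, this is ordinary randomized rounding of a covering program \cite{kolliopoulos}. We show that $\beta$ of order $\nu^2$ is also enough, however many records there are. The plan is to flag each item with small probability, in such a way that every constraint missed by the sample has much of its mass on flagged items.

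The use of an ordering of the items comes from quasi-uniform sampling \cite{varadarajan,chan}, and the split into size classes follows \cite{chakrabarty,bansal}. Quasi-uniform sampling takes a union bound over the distinct small sets of a set system. Here the sets $\{e:d_{ei}\ge\theta\}$ can be arbitrary even for bounded $\nu$, as weights in $\{1,2\}$ show. We replace the union bound by the next lemma, which treats all $i$ and $\theta$ at once and loses a factor $\nu$ in the size of the items.

\subsection{Sampling a fixed set of items}
Until Proposition \ref{prop:round}, fix a weighting $y$ and discard the items of weight zero. Give the items independent exponential clocks $U_e$ with rates $y_e$, and let $P=\{e:U_e\le1\}$.

Let $R$ be a set of items of distinct nodes, and let $k\ge1$ be an integer. We call $(R,k)$ \emph{sound} if, for all $i\in V_0$ and $\theta>0$,
\begin{equation}\label{eq:sound}
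y(\{e\in R:d_{ei}\ge\theta\})\ge33\nu k
\quad\Longrightarrow\quad
|\{e\in R\cap P:d_{ei}\ge\theta/\nu\}|\ge k/2 .
\end{equation}

\begin{lemma}\label{lem:sound}
The pair $(R,k)$ is sound with probability at least $1-2^{-k}$.
\end{lemma}

\begin{proof}
Reveal the clocks in $k$ stages. For $\tau\in[1,k]$, put
\[
R_\tau=\{e\in R:U_e>(\tau-1)/k\},\qquad P_\tau=\{e\in R_\tau:U_e\le\tau/k\}.
\]
Given the earlier stages, the items of $R_\tau$ enter $P_\tau$ independently, with probabilities $1-\exp(-y_e/k)\ge y_e/(2k)$.

Call $e\in R_\tau$ \emph{exposed} if some $i\in V_0$ has $d_{ei}>0$ and $d_{ei}>\nu d_{e'i}$ for all $e'\in P_\tau\setminus\{e\}$. At most $\nu$ items of $P_\tau$ are exposed. Otherwise, in a set of $\nu+1$ of them, every member would have share greater than $1/2$, contrary to \eqref{eq:shares}.

Whether $e$ is exposed does not depend on whether $e\in P_\tau$. So the conditional expected weight of the exposed items of $R_\tau$ is at most $2k\nu$. Call the stage \emph{bad} if this weight exceeds $32k\nu$, and \emph{good} otherwise. Each stage is bad with conditional probability at most $1/16$. Hence at least $k/2$ stages are bad with probability at most $2^k16^{-k/2}=2^{-k}$.

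Suppose that more than $k/2$ stages are good, and that $K=\{e\in R:d_{ei}\ge\theta\}$ has weight at least $33\nu k$. If $|K\cap P|\ge k/2$, the conclusion of \eqref{eq:sound} holds. Otherwise, $y(K\cap R_\tau)>32\nu k$ for every $\tau$. In each good stage, some $e\in K\cap R_\tau$ is then not exposed, so $P_\tau$ contains an item $e'$ with $d_{e'i}\ge d_{ei}/\nu\ge\theta/\nu$. The sets $P_\tau$ are disjoint, which proves \eqref{eq:sound}.
\end{proof}

\subsection{Ordering the items}
For a nonempty set $W\subseteq E$, partition $[1,T]$ from left to right into intervals called the \emph{blocks of $W$}. Each block $B$ is made as long as possible subject to the following condition: the items $e\in W$ for which $I_e$ meets $B$ without containing it have total weight at most $1$. A single time always satisfies this condition. Let $W_B=\{e\in W:B\subseteq I_e\}$.

For an integer $m\ge0$, call $e\in W_B$ \emph{$m$-shallow in $B$} if some $i\in V_0$ has $d_{ei}>0$ and
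\[
\sum_{e'\in W_B}y_{e'}\min\{1,d_{e'i}/d_{ei}\}\le2^m .
\]
Let $\mathcal B_m(e,W)$ consist of the blocks in which $e$ is $m$-shallow, together with the blocks that $I_e$ meets without containing them. There are at most two blocks of the second kind.

\begin{lemma}\label{lem:order}
Every nonempty $W\subseteq E$ contains an item $e$ with $|\mathcal B_m(e,W)|\le26\nu\,4^m$ for all $m\ge0$.
\end{lemma}

\begin{proof}
If $y(W)\le1$, there is only one block. Assume that $y(W)>1$. Call $t$ a \emph{boundary} of $e$ if $I_e$ contains exactly one of $t$ and $t+1$. An item has at most two boundaries. By maximality, for each block other than the last, the items with a boundary in that block have weight greater than $1$. So there are at most $2y(W)+1\le3y(W)$ blocks.

Let $n_m(e)$ count the blocks in which $e$ is $m$-shallow. By Lemma \ref{lem:sample}(ii), the $m$-shallow items of one block have weight at most $4\nu2^m$. Therefore
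\[
\sum_{e\in W}y_e\sum_{m\ge0}4^{-m}n_m(e)\le3y(W)\sum_{m\ge0}4\nu\,2^{-m}=24\nu\,y(W).
\]
Some item thus has $n_m(e)\le24\nu\,4^m$ for all $m$. Adding the blocks of the second kind proves the claim.
\end{proof}

Order $E$ by repeatedly removing an item given by Lemma \ref{lem:order}. Let $W(e)$ consist of $e$ and all later items. The order depends on $y$ but not on the clocks.

\subsection{Cost of the rounding}
Put $\delta=\lceil\log_2\nu\rceil$ and $\gamma=14+2\delta$. Note that $\delta\le\nu-1$ and $2^{14}\nu^2\le2^\gamma\le2^{16}\nu^2$.

\begin{lemma}\label{lem:halve}
Let $\beta=2^\gamma$, and let $F$ contain each item independently with probability $\min\{1,3y_e\}$. Then $F$ can be coupled with a random weighting $y'$ such that
\begin{itemize}
\item[(i)] $\E[p\cdot y']\le\frac12\,p\cdot y$, and
\item[(ii)] $\mu_t(y')\ge\beta$ at every time $t$ with $\mu_t(y)\ge\beta$ that $F$ does not cover.
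\end{itemize}
\end{lemma}

\begin{proof}
Since $1-\exp(-y_e)\le\min\{1,3y_e\}$, we may couple $F$ with the clocks so that $P\subseteq F$. Put $k_m=3m+\delta+10$. \emph{Flag} an item $e$ if $(W(e)_B,k)$ is not sound for some $m\ge0$, some $B\in\mathcal B_m(e,W(e))$ and some integer $k\ge k_m$. By Lemmas \ref{lem:sound} and \ref{lem:order}, this happens with probability at most
\[
\sum_{m\ge0}26\nu\,4^m\,2^{1-k_m}\le\frac{104}{1024}<\frac16 .
\]
Let $y'_e=3y_e$ if $e$ is flagged and $y_e<1/3$, and let $y'_e=0$ otherwise. This gives (i).

For (ii), fix such a time $t$ and put $i=i_t$. In the rest of the proof, all items considered are alive at $t$. By continuity, there is a $\rho\ge\rho^t$ for which the numbers $a_e=\min\{1,d_{ei}/\rho\}$ satisfy $\sum_ea_ey_e=\beta$. Since $F$ does not cover $t$,
\begin{equation}\label{eq:miss}
\sum_{e\in F}d_{ei}<\rho .
\end{equation}
For each integer $s\ge0$, let $E_s$ be the set of unflagged items with $2^{-s}\le a_e<2^{1-s}$. Let $C_s$ be the number of items $e\in P$ with $d_{ei}\ge2^{-s}\rho/\nu$. We claim that
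\begin{equation}\label{eq:class}
y(E_s)\le34\nu\,(k_{s+\gamma}+2C_s).
\end{equation}

We may assume that $E_s$ is nonempty. Let $e$ be its first item, let $W=W(e)$, and let $B$ be the block of $W$ that contains $t$. Since $d_{ei}\ge2^{-s}\rho$, we have
\[
\sum_{e'\in W_B}y_{e'}\min\{1,d_{e'i}/d_{ei}\}\le2^s\sum_{e'}a_{e'}y_{e'}=2^{s+\gamma}.
\]
So either $e$ is $(s+\gamma)$-shallow in $B$, or $I_e$ meets $B$ without containing it. In both cases $B\in\mathcal B_{s+\gamma}(e,W)$.

As $e$ is unflagged, $(W_B,k)$ is sound for $k=k_{s+\gamma}+2C_s$. For $\theta=2^{-s}\rho$, the conclusion of \eqref{eq:sound} fails because $C_s<k/2$. So its hypothesis fails too, and $y(E_s\cap W_B)<33\nu k$. Finally, $E_s\subseteq W$, and the definition of a block gives $y(E_s\setminus W_B)\le1$. This proves \eqref{eq:class}.

An item $e\in P$ contributes at most $2\nu d_{ei}/\rho$ to $\sum_s2^{-s}C_s$. By \eqref{eq:miss}, this sum is at most $2\nu$. Since $k_{s+\gamma}=3s+52+7\delta$, the unflagged items satisfy
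\begin{align*}
\sum_{e\text{ unflagged}}a_ey_e\le\sum_{s\ge0}2^{1-s}y(E_s)
&\le68\nu\,(110+14\delta+4\nu)\\
&\le68\cdot114\,\nu^2<2^{13}\nu^2\le\beta/2 .
\end{align*}
The items with $y_e\ge1/3$ all lie in $F$, so by \eqref{eq:miss} they contribute less than $1$ to $\sum_ea_ey_e$. The flagged items with $y_e<1/3$ thus contribute at least $\beta/2-1\ge\beta/3$. Since $\rho\ge\rho^t$, we conclude that $\mu_t(y')\ge\sum_ea_ey'_e\ge\beta$.
\end{proof}

\begin{proposition}\label{prop:round}
If $\beta\ge4$, Algorithm 2 covers all records in $O(\log N)$ expected rounds. If moreover $\beta\ge2+2\ln(2N)$ or $\beta=2^\gamma$, the selected items have expected total price at most $6\,p\cdot y^0$.
\end{proposition}

\begin{proof}
The linear program in each round is feasible, since $y^0$ is a solution. Fix a round and an uncovered time $t$. Let $X$ be the sum of $\min\{1,d_{ei_t}/\rho^t\}$ over the items alive at $t$ that are selected in this round. It is a sum of independent variables with values between $0$ and $1$, and $\E X\ge\beta$. Hence $\E\exp(-X)\le\exp(-\beta/2)$, and
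\[
\Pr[X<1]\le\exp(1-\beta/2).
\]
If $X\ge1$, then $t$ is covered. For $\beta\ge4$, each uncovered time thus survives a round with probability less than $1/2$. This proves the first claim.

Let $Z$ be the value of the linear program in one round, and let $Z'$ be its value in the next, with $Z'=0$ if all times are covered. Always $Z'\le Z$. If $\beta\ge2+2\ln(2N)$, the round covers all times with probability at least $1/2$, so $\E[Z']\le Z/2$ given the past. If $\beta=2^\gamma$, Lemma \ref{lem:halve} gives the same inequality. A round has expected price at most $3Z$, and the first round has $Z\le p\cdot y^0$. Summing the geometric series proves the second claim.
\end{proof}

\section{Integrality gap of the stall relaxation}\label{sec:gap}

\subsection{Upper bound and approximation algorithm}
Put $\Gamma=\kappa\cdot\min\{\nu^2,\log_2N\}$. By Lemma \ref{lem:compare}, $\Gamma\le\min\{4\kappa^3,\kappa\log_2N\}$.

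\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every instance of LCIM, of weighted TSS, or of the level problem, as defined in Section \ref{sec:def}, satisfies
\[
\LP\le\OPT\le C\,\Gamma\cdot\LP .
\]
A randomized algorithm always returns a feasible solution, has expected cost at most $C\,\Gamma\cdot\LP$, and runs in expected time polynomial in the binary input size. It does not need to know $\kappa$ or $\nu$.
\end{theorem}

\begin{proof}
By Section \ref{sec:def}, it suffices to treat the level problem. Proposition \ref{prop:valid} gives $\LP\le\OPT$. Let $\beta^*$ be the smaller of $2^\gamma$ and the least power of two that is at least $2+2\ln(2N)$. Let $\alpha^*$ be the least power of two greater than $8\beta^*\kappa$. Then $\beta^*\ge4$ and $\alpha^*=O(\Gamma)$.

Suppose that Algorithm 1, with these parameters, has a complete run on a point $w$. A bought pair $(j,l)$ has price at most $\alpha^*f_{jl}w_{jl}$, and it is not an item. By Propositions \ref{prop:sep}(ii) and \ref{prop:round}, the bought pairs and the output of Algorithm 2 give a feasible solution of expected price at most
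\begin{equation}\label{eq:total}
6\alpha^*\sum_{j,l}f_{jl}w_{jl}\le12\alpha^*\cost(w).
\end{equation}
Here we used $f_{jl}\le2(f_{jl}-f_{j,l-1})$. By Proposition \ref{prop:sep}(i), the run is complete when $w$ is optimal for the relaxation. This proves the bound on the gap.

For the algorithm, first note that the state $\ell=\mathbf 1$ is stalled, so $\LP\ge1$. Fix $\alpha$ and $\beta\ge4$. For $Z=1,2,4,\dots$, apply the ellipsoid method to the feasible set of the relaxation intersected with $\{w:\cost(w)\le Z\}$. Given a separation oracle, this method finds a point of a rational polytope or proves it empty, in time polynomial in the dimension and the encoding length of one inequality \cite{gls}.

At each queried or returned point, check the bounds and the budget, and then run Algorithm 1. There are three outcomes.
\begin{itemize}
\item If the run halts at a violated inequality, return that inequality to the ellipsoid method.
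\item If it halts at a satisfied inequality, abandon the pair $(\alpha,\beta)$.
\item If it is complete, stop and apply Algorithm 2.
\end{itemize}
Once $Z\ge\LP$, the polytope is nonempty, so one of the last two outcomes must occur. The search therefore stops in polynomial time with $Z\le2\LP$.

Do this for all powers of two $\alpha,\beta$ with $4\le\beta\le4+4\ln(2N)$ and $1\le\alpha\le16\beta(n+1)$, and return the cheapest solution. Every solution found is feasible. The pair $(\alpha^*,\beta^*)$ is among those tried, and by Proposition \ref{prop:sep}(i) it is never abandoned. By \eqref{eq:total}, its solution has expected price at most $24\alpha^*\LP$.
\end{proof}

For LCIM, the inequalities can also be written in the incentive variables alone, at a further loss. Let $L=\max_iL_i$ be the largest bit length of a threshold.

\begin{proposition}
The inequalities $\sum_{j\in V\setminus A}\sigma_j2^{1-\ell_j}x_j\ge1$, one for each stalled state, are valid for LCIM. Together with $x\ge\mathbf 0$, they form a relaxation with integrality gap $O(L\Gamma)$.
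\end{proposition}

\begin{proof}
Validity follows from \eqref{eq:stall}, because $w_{jl}=1$ implies $x_j\ge2^{l-1}$. Given a point $x$ of this relaxation, put $w_{jl}=\min\{1,2^{1-l}x_j\}$. Then $\cost(w)\le L\sum_jc_jx_j$. Run Algorithm 1 with parameters $\alpha^*$ and $\beta^*$. If it halted at $\ell$, all the values $w_{j\ell_j}$ with $j\notin A$ would be less than $1$, and so equal to $2^{1-\ell_j}x_j$. By Proposition \ref{prop:sep}(i), $x$ would violate the inequality for $\ell$. So the run is complete, and \eqref{eq:total} applies.
\end{proof}

\subsection{Lower bound}
We first separate the nodes that hold shares from the nodes at which these shares are attained.

\begin{lemma}\label{lem:split}
Let each $j$ in a set $S_0\subseteq V$ have a weight $s_j\ge0$ and a partner $i(j)\in V\setminus\{j\}$. Then some $S\subseteq S_0$ has $\sum_{j\in S}s_j\ge\frac14\sum_{j\in S_0}s_j$ and $i(j)\notin S$ for all $j\in S$.
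\end{lemma}

\begin{proof}
Choose a uniformly random set $X\subseteq V$, and let $S=\{j\in S_0\cap X:i(j)\notin X\}$. Each $j\in S_0$ lies in $S$ with probability $1/4$.
\end{proof}

Apply the lemma to the positive shares of a set that attains $\kappa$, with each partner attaining the share. We obtain a set $S$, partners $i(j)\notin S$ and numbers $s_j$ such that
\begin{equation}\label{eq:witness}
0<s_j\le\frac{d_{j,i(j)}}{d_{i(j)}(S)}\quad(j\in S),\qquad\sum_{j\in S}s_j\ge\frac{\kappa-1}{4}.
\end{equation}

To \emph{silence} a node means to set all its outgoing weights to zero. This increases neither $\kappa$ nor $\nu$.

\begin{proposition}\label{prop:lower}
In any network with parameters $\kappa$ and $\nu$, one can silence some nodes and choose LCIM data $(h,c,g,b)$ so that $\OPT\ge\frac{\kappa-1}{64}\LP$. If $g=\mathbf 1$ is required, one can achieve $\OPT\ge\frac{\nu-1}{64}\LP$.
\end{proposition}

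\begin{proof}
For the first claim, take $S$ and $s_j$ from \eqref{eq:witness}. For the second, apply Lemma \ref{lem:split} with $s_j=1$ to an irredundant set of maximum size; the partners are then distinct. In both cases $d_{j,i(j)}/d_{i(j)}(S)\ge s_j/2$. Put $K=\sum_{j\in S}s_j$. It suffices to obtain $\OPT\ge K\cdot\LP/16$, so we may assume that $K\ge4$.

Silence all nodes outside $S$. Let $I$ be the set of partners, and let $H$ be a power of two greater than the sum of all influence weights. Set $b=K/2$ and choose the other data as follows:
\[
\begin{array}{llll}
h_j=2H-1,& c_j=s_j/H,& g_j=s_j&\text{for }j\in S,\\[2pt]
h_i=d_i(S),& c_i=K,& g_i=\sum_{j\in S:\,i(j)=i}s_j&\text{for }i\in I,\\[2pt]
h_i=H,& c_i=K,& g_i=1&\text{for all other }i .
\end{array}
\]
Scaling $c$ and $(g,b)$ makes the data integral without changing the ratio. In the second case $g=\mathbf 1$ already, and we round $b$ up instead of scaling $(g,b)$.

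Consider an integral feasible solution. If it pays a node outside $S$, it costs at least $K$. Otherwise, let $S'$ be the set of active nodes in $S$. Each $j\in S'$ needs $x_j\ge H$, so the cost is at least $\sum_{j\in S'}s_j$. A node $i\in I$ is active only if all $j\in S$ with $i(j)=i$ are active, and no node outside $S\cup I$ is active. The adoption is thus at most $2\sum_{j\in S'}s_j$, which gives $\OPT\ge K/4$.

Now put $w_{jl}=4/K$ for all levels of all $j\in S$, and put $w=0$ elsewhere. The top level of $j\in S$ has price $s_j$, so $\cost(w)=4$. In a stalled state $g(A)<K/2$. Hence the set $J=\{j\in S\setminus A:i(j)\notin A\}$ satisfies $\sum_{j\in J}s_j\ge K-g(A)>K/2$. For $j\in J$ we have $\rho_{i(j)}\le d_{i(j)}(S)$, so $\sigma_j\ge s_j/2$. Therefore \eqref{eq:stall} holds, and $\LP\le4$.
\end{proof}

Theorem \ref{thm:main} and Proposition \ref{prop:lower} give the announced characterization. On a class of networks closed under silencing, the stall relaxation has a bounded gap over all data $(h,c,g,b)$ if and only if $\kappa$ is bounded on the class. The lower bound concerns this relaxation only, and does not say that such instances are hard.

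\section{LCIM on low-rank and randomly perturbed networks}\label{sec:classes}
We now bound $\kappa$ for two families of networks. In each case, Theorem \ref{thm:main} gives an integrality gap and an approximation ratio for both LCIM and weighted TSS, with arbitrary thresholds, costs and adoption targets.

\subsection{Influence weights close to low rank}

\begin{proposition}\label{prop:rank}
Let $\omega\ge1$ and $r\ge1$. Suppose that a real matrix $(\hat d_{ji})$ of rank at most $r$ satisfies $\hat d_{ji}\le d_{ji}\le\omega\hat d_{ji}$ for all $j\ne i$. Then $\kappa\le1+4\omega r$, and hence
\[
\Gamma=O\bigl(\min\{(\omega r)^3,\ \omega r\log N\}\bigr).
\]
\end{proposition}

\begin{proof}
Take $S$ as in \eqref{eq:witness}; we may assume that it is nonempty. For each partner $i$, define $v_i\in\mathbb R^S$ by $v_i(j)=\hat d_{ji}/\sum_{k\in S}\hat d_{ki}$. No diagonal entry occurs, because $i\notin S$. So these vectors are nonnegative, their entries sum to $1$, and $s_j\le\omega v_{i(j)}(j)$.

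The vectors span a space of dimension at most $r$. Choose among them a basis $\{v_i:i\in I'\}$ of maximum volume, as in \cite{awerbuch}. By Cramer's rule, every $v_i$ is a combination of this basis with coefficients of absolute value at most $1$. Hence $v_{i(j)}(j)\le\sum_{i\in I'}v_i(j)$. Summing over $j\in S$ gives $(\kappa-1)/4\le\omega r$.
\end{proof}

The algorithm does not need to find the matrix $(\hat d_{ji})$. The factor $r$ cannot be removed from the gap: a network of $r$ disjoint unit arcs has rank $r$ and $\nu=r+1$, so Proposition \ref{prop:lower} applies.

\begin{exa}\normalfont
Proposition \ref{prop:rank} gives a constant ratio in each of the following cases.
\begin{itemize}
\item[(i)] There are a fixed number $r$ of latent factors, and $d_{ji}=\sum_{k=1}^ra_{jk}a'_{ki}$ for $j\ne i$. This includes $r$ overlapping groups whose influences add.
\item[(ii)] There are a fixed number of communities. For each ordered pair of communities, the weights from the first to the second are either all zero or all within a constant factor of one another.
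\item[(iii)] The network is complete, with arbitrary weights in $[1,10]$. Here the influence matrix itself may have rank $n$.
\end{itemize}
\end{exa}

\subsection{Networks with random ties}

\begin{proposition}
Let $n\ge2$ and $0<q\le1$, and join each pair of nodes independently with probability $q$. With probability at least $1-2/n^2$, the resulting graph has the following property. Every network with weights at most $\omega$, in which $d_{ij},d_{ji}\ge1$ for all joined pairs, has $\kappa=O((\omega+\log n)/q)$. For all these networks,
\[
\Gamma=O\bigl(q^{-1}(\omega+\log n)\log N\bigr).
\]
\end{proposition}

\begin{proof}
Put $k=\lceil32q^{-1}\ln n\rceil$. Let $S$ and $I$ be disjoint sets with $|S|=m\ge k=|I|$. By the Chernoff bound, fewer than $qmk/2$ pairs between them are joined with probability at most $\exp(-qmk/8)\le n^{-4m}$. For each $m$ there are at most $n^{2m}$ choices of $S$ and $I$. So the following holds with probability at least $1-2/n^2$: for every $S$ with $|S|\ge k$, fewer than $k$ nodes outside $S$ have fewer than $q|S|/2$ neighbors in $S$. Call these nodes \emph{exceptional} for $S$.

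Now take any network as in the statement, and take $S$ from \eqref{eq:witness}. If $|S|<k$, then $\sum_js_j<k$. Otherwise, the nodes $j$ with a given exceptional partner contribute at most $1$ in total to $\sum_js_j$. Every node whose partner is not exceptional has $s_j\le2\omega/(q|S|)$. Hence $(\kappa-1)/4\le k+2\omega/q$.
\end{proof}

For constant $q$ and $\omega$ and polynomially bounded thresholds, the ratio is $O(\log^2n)$. Thus adding a constant density of random ties to any network with bounded weights gives a polylogarithmic approximation, even if the thresholds are chosen adversarially afterwards.

\section{Conclusion}\label{sec:conc}
We have given one class of inequalities that links the knapsack constraints of LCIM with its adoption constraint, and we have bounded its integrality gap in terms of the influence weights alone. The gap is constant on networks of bounded sensitivity, which include all networks of bounded rank. It is polylogarithmic, with high probability, on networks with bounded weights and a constant density of random ties. These results complement the known tree formulations, since they are strongest on networks with many cycles.

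We have not optimized the constants or tested the inequalities computationally. Algorithm 1 is combinatorial and could be tried as a separation routine in branch-and-cut. On the theoretical side, the worst gap among networks of sensitivity $\kappa$ lies between $\Omega(\kappa)$ and $O(\kappa^3)$, and its exact order is open. It is also open whether the stall inequalities can be combined with tree formulations to give guarantees for a substantial class of sparse networks.

\end{document}
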